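# A Short Convergence Proof for Averaged Policy Iteration in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the model-free Linear Quadratic (LQ) algorithms of Adib Yaghmaie, Gustafsson and Ljung, in which each policy is greedy for the average of the earlier value functions. We give a short, self-contained proof of their convergence theorem. A single comparison of two consecutive minimizers, together with its equality case, yields both stability of the gains and monotonicity of the value matrices. No matrix difference identity, gradient estimate or detectability assumption is needed. We also make precise the hypothesis that the estimation errors are small enough. When the optimal gain is stabilizing, one error tolerance serves for any number of iterations. Finally, we determine exactly when monotonicity survives all small errors.**

***Index Terms*— Linear Quadratic Control, Reinforcement Learning, Policy Iteration**

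## I. Introduction

Reinforcement Learning (RL) designs controllers from data when no model is available. Guarantees for RL are hard to obtain in general, and the LQ problem is the usual place to look for them. Its basic dynamic programming routine is policy iteration, whose stability and monotone convergence go back to Hewer [1].

When the value functions are estimated from noisy data, it is natural to average them before improving the policy. Abbasi-Yadkori, Lazic and Szepesvári [2] use this rule and bound its regret. For positive definite costs, they prove stability under an error tolerance inversely proportional to the number of iterations. Reference [3] treats stability with measurement noise. The convergence theorem is due to Adib Yaghmaie, Gustafsson and Ljung [4, Theorem 3]: if the estimation errors are small enough, the value matrices converge and satisfy $P^*\le P^{i+1}\le P^i\le P^1$.

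The proof in [4] takes stability from [3] and substitutes exact values for the estimates. It then expands $P^i-P^j$ as a matrix series and uses the update formula to determine the sign of the cross terms. Recently, Bhole *et al.* [5, Theorem 1(b)] analyzed a recursion that includes the exact averaged update from the second iteration on. They assume positive definite costs and combine a matrix descent lemma, an estimate of the optimality gap and a bound on the accumulated Hessian. This also gives a rate, which we do not pursue. Averaged policy iteration for finite Markov decision processes is studied in [6].

This paper has two contributions. The first is the proof in Appendix A, which obtains stability, monotonicity and convergence to $P^*$ without any of these matrix expansions or estimates. The second is a rigorous treatment of nonzero errors, which the proof in [4] leaves at the level of approximate equalities.

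The ingredients have earlier sources. Comparing consecutive minimizers is the standard follow-the-leader argument [7], and the resulting one-step inequality underlies the stability lemma of [2]. The eigenvector test and the monotone limit are familiar from Newton's method for Riccati equations [1], [8]. Our observation is that the comparison, with its equality case retained, is enough for the whole theorem. The error analysis follows the strategy of Pang and Jiang [9] for policy iteration without averaging.

Sections II and III set up the problem, and Section IV recalls the algorithms. Section V states the results and Section VI concludes. All proofs are in the Appendix, and Table I collects the notation.

TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| Subscript $k$, superscript $i$ | Time step, iteration index |
| $X\ge0$, $X>0$ | $X$ is symmetric and positive semidefinite, positive definite |
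| $\Vert\cdot\Vert$ | Spectral norm; for a pair of matrices, the larger of the two norms |
| $K^i$, $L^i=A+BK^i$ | Gain and closed-loop matrix |
| $P^i$, $V^i$, $Q^i$ | Value matrix, value function and quality function of $K^i$ |
| $X^i=\frac1i\sum_{j=1}^iP^j$ | Average value matrix |
| Tilde | A quantity from a run with estimation errors |

## II. Linear Quadratic Problem

### A. The system and the cost

The setting of [4] is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=x_k+v_k, \tag{1}$$
with Gaussian noises $w_k,v_k$, policies $u_k=Ky_k$ and running cost
$$r(y,u)=y^TR_yy+u^TR_uu,\qquad R_y\ge0,\quad R_u>0. \tag{2}$$
A gain $K$ is *stabilizing* if all eigenvalues of $L=A+BK$ have modulus less than one. Its *value matrix* $P(K)$ is then the unique solution of the nonsingular linear equation
$$P=R_y+K^TR_uK+L^TPL. \tag{3}$$
The convergence theorem concerns these matrices, see [4, (47)]. The noises affect it only through the estimation errors of Section IV. From now on, a *trajectory* therefore means a solution of $x_{k+1}=Ax_k+Bu_k$.

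### B. The Riccati equation

The Algebraic Riccati Equation (ARE) is
$$X=R_y+A^TXA-A^TXB(R_u+B^TXB)^{-1}B^TXA. \tag{4}$$
We write $P^*$ for its largest positive semidefinite solution. The existence of $P^*$ is part of Theorem 1, and Remark 1 identifies it with the matrix $P^*$ of [4].

## III. Value and Quality Functions

### A. Value function

The value function of a stabilizing gain $K$ is $V(x)=x^TP(K)x$. Summing (3) along the trajectory with $u_k=Kx_k$ gives
$$V(x_0)=\sum_{k=0}^\infty r(x_k,Kx_k)\ge0. \tag{5}$$

### B. Quality function

For $X\ge0$, let
$$Q_X(x,u)=r(x,u)+(Ax+Bu)^TX(Ax+Bu). \tag{6}$$
Since $R_u>0$, this function is strictly convex in $u$. Its unique minimizer is $u=\Gamma(X)x$, where
$$\Gamma(X)=-(R_u+B^TXB)^{-1}B^TXA. \tag{7}$$
We put $K^*=\Gamma(P^*)$. The ARE says that
$$x^TXx=Q_X(x,\Gamma(X)x)=\min_uQ_X(x,u)\quad\text{for all }x. \tag{8}$$
For a stabilizing gain $K^i$, write $P^i=P(K^i)$, $V^i(x)=x^TP^ix$ and $Q^i=Q_{P^i}$. Then (3) says that
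$$V^i(x)=Q^i(x,K^ix). \tag{9}$$
These statements also hold for complex vectors if $T$ is read as the conjugate transpose, because each form is the sum of its values at the real and imaginary parts.

## IV. The Model-Free Algorithms

Average off-policy learning [4, Algorithm 2] starts from a stabilizing gain $K^1$. In iteration $i=1,\dots,\mathbf N$, it computes estimates $\hat H^i$ of $B^TP^iA$ and $\hat N^i$ of $B^TP^iB$, and sets
$$K^{i+1}=-\Big(\sum_{j=1}^i(\hat N^j+R_u)\Big)^{-1}\sum_{j=1}^i\hat H^j. \tag{10}$$
Average Q-learning [4, Algorithm 4] minimizes the average of the estimated quality functions. If their kernels are $\hat G^j$, this is again (10), with $\hat H^j=(\hat G^j_{12})^T$ and $\hat N^j=\hat G^j_{22}-R_u$. Our results thus cover both algorithms.

The *estimation error* in iteration $i$ is the pair
$$e^i=(e^i_H,e^i_N)=(\hat H^i-B^TP^iA,\ \hat N^i-B^TP^iB),$$
where $P^i$ is the value matrix of the gain in use. The algorithms also estimate $P^i$ itself, but that estimate reaches the gains only through $\hat H^i$ and $\hat N^i$. As in [4, Theorem 3], smallness of the errors is a hypothesis. We assume nothing else about them.

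The run with all $e^i=0$ is called the *exact run*. Below, plain symbols refer to the exact run, and tildes refer to a run with errors that starts from the same $K^1$.

## V. Analysis of the Algorithms

### A. Stability and convergence

The first theorem contains what the argument of [4, Appendix II-D] establishes, together with the stability that it imports. It also identifies the limit.

***Theorem 1:*** Let $K^1$ be stabilizing. Then the ARE has a largest positive semidefinite solution $P^*$, and $P^*\le P(K)$ for every stabilizing $K$. In the exact run, every $K^i$ is stabilizing,
$$P^*\le P^{i+1}\le P^i\le P^1 \tag{11}$$
for all $i\ge1$, and $P^i\to P^*$, $K^i\to K^*$.

*Remark 1:* In [4], $P^*$ is introduced as the positive definite solution of the ARE. The largest solution dominates that one, so it is positive definite too, and the two coincide. The usual definition by stability also gives the same matrix: if $X\ge0$ solves the ARE and $\Gamma(X)$ is stabilizing, then $X=P(\Gamma(X))\ge P^*$ by (8), so $X=P^*$.

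### B. Effect of estimation errors

***Theorem 2:*** Let $K^1$ be stabilizing. For every $\delta>0$ and $\mathbf N$, there is an $\varepsilon>0$ with the following property. If $\|e^i\|\le\varepsilon$ for $i\le\mathbf N$, then for $i\le\mathbf N+1$ the gain $\tilde K^i$ is well defined and stabilizing, and $\|\tilde P^i-P^i\|\le\delta$. In particular, for $i\le\mathbf N$,
$$P^*\le\tilde P^{i+1}\le\tilde P^i+2\delta I,\qquad \tilde P^i\le P^1+\delta I. \tag{12}$$
If $K^*$ is stabilizing, then $\varepsilon$ can be chosen independently of $\mathbf N$, and so that $\tilde P^i\to P^*$ in every infinite run with $\|e^i\|\le\varepsilon$ and $e^i\to0$.

The slack in (12) cannot always be dropped. Take $A=0$, $B=R_y=R_u=1$ and $K^1=0$, so that $P^1=P^*=1$. The error $e^1=(\varepsilon,0)$ with $0<\varepsilon<2$ gives
$$\tilde K^2=-\frac\varepsilon2,\qquad \tilde P^2=\frac{4+\varepsilon^2}{4-\varepsilon^2}>P^1.$$
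Hence, if "small enough" in [4, Theorem 3] is read as "below a positive threshold", the statement needs a qualification. The next theorem proves that reading in every case in which it is true.

***Theorem 3:*** Let $K^1$ be stabilizing and fix $\mathbf N$. The following are equivalent.

1. There is an $\varepsilon>0$ such that every run with $\|e^i\|\le\varepsilon$ has stabilizing gains and satisfies $P^*\le\tilde P^{i+1}\le\tilde P^i\le P^1$ for $i\le\mathbf N$.
2. The exact run satisfies $P^i-P^{i+1}>0$ for $i\le\mathbf N$.

Theorems 1–3 are proved in Appendices A–C.

## VI. Conclusion and Future Works

Averaged policy iteration improves the policy because the old action minimizes the old sum of quality functions, while the new action minimizes the new sum. We have derived stability and convergence from this fact, and have handled estimation errors by a local perturbation argument. Our error tolerance is not explicit. Quantifying it, and comparing it with the bias caused by measurement noise [4], is a natural next step.

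## Appendix: The Proofs

### A. Proof of Theorem 1

Suppose that $K^1,\dots,K^i$ are stabilizing. Let $S^i=Q^1+\dots+Q^i=iQ_{X^i}$ and $S^0=0$. In the exact run, (10) reads $K^{i+1}=\Gamma(X^i)$.

*Comparison.* Fix $x$. Then $u_+=K^{i+1}x$ is the unique minimizer of $S^i(x,\cdot)$, and $u=K^ix$ minimizes $S^{i-1}(x,\cdot)$, trivially so for $i=1$. By (9) and $Q^i=S^i-S^{i-1}$,
$$V^i(x)-Q^i(x,u_+)=\big[S^i(x,u)-S^i(x,u_+)\big]+\big[S^{i-1}(x,u_+)-S^{i-1}(x,u)\big].$$
Both brackets are nonnegative, and the first is positive unless $u=u_+$. Hence
$$r(x,K^{i+1}x)+V^i(L^{i+1}x)\le V^i(x),\quad\text{with equality only if }K^{i+1}x=K^ix. \tag{13}$$

*Stability.* Suppose that $L^{i+1}x=\mu x$ with a complex $x\ne0$ and $|\mu|\ge1$. Then $V^i(L^{i+1}x)=|\mu|^2V^i(x)\ge V^i(x)$, which forces equality in (13). Thus $L^ix=L^{i+1}x=\mu x$, contradicting that $K^i$ is stabilizing. By induction, all gains are stabilizing.

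*Monotonicity.* Sum (13) along a trajectory of $K^{i+1}$. The terms in $V^i$ telescope, and (5) gives $V^{i+1}(x_0)\le V^i(x_0)$. So $P^i$ decreases to a limit $P^\infty\ge0$.

*The limit.* The averages $X^i$ also tend to $P^\infty$, so $K^i\to\Gamma(P^\infty)$. In the limit, (9) becomes (8), and $P^\infty$ solves the ARE.

Let $X\ge0$ be any solution of the ARE and let $K$ be stabilizing. By (8),
$$x^TXx\le r(x,Kx)+(Lx)^TX(Lx).$$
Summing along a trajectory of $K$, which tends to zero, gives $X\le P(K)$. In particular, $X\le P^i$ for all $i$, so $X\le P^\infty$. Thus $P^\infty$ is the largest solution $P^*$, and all claims follow. ∎

### B. Proof of Theorem 2

For symmetric $X$ and $e=(e_H,e_N)$, define
$$\Phi(X,e)=P\big(-(R_u+B^TXB+e_N)^{-1}(B^TXA+e_H)\big)$$
on the open set where the inverse exists and the gain is stabilizing. This map is smooth, since it is obtained by solving nonsingular linear equations. With $\bar e^i=\frac1i\sum_{j\le i}e^j$, the update (10) gives
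$$\tilde P^{i+1}=\Phi(\tilde X^i,\bar e^i). \tag{14}$$
By Theorem 1, every $(X^i,0)$ lies in the domain of $\Phi$. By induction, $\tilde P^1,\dots,\tilde P^{\mathbf N+1}$ are defined and continuous as functions of $(e^1,\dots,e^{\mathbf N})$ near zero. This proves the claim for fixed $\mathbf N$, and (12) follows from Theorem 1.

Now let $K^*$ be stabilizing. Then $\Phi(P^*,0)=P^*$, while $\Phi\ge P^*$ on its whole domain. Each function $x^T\Phi x$ therefore has a minimum at $(P^*,0)$, so the derivative of $\Phi$ vanishes there. After decreasing $\delta$ if necessary, $\Phi(X,e)$ is defined and
$$\|\Phi(X,e)-P^*\|\le\tfrac12\max\{\|X-P^*\|,\|e\|\} \tag{15}$$
whenever the maximum is at most $\delta$.

Choose $i_0$ with $\|X^{i_0}-P^*\|\le\delta/2$. By the first part, choose $\varepsilon\le\delta$ so that $\|\tilde P^i-P^i\|\le\delta/2$ for $i\le i_0$. Then $\tilde X^{i_0}$ lies in the closed ball of radius $\delta$ about $P^*$.

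Whenever $\tilde X^i$ lies in this ball, (14)–(15) show that $\tilde K^{i+1}$ is stabilizing and $\|\tilde P^{i+1}-P^*\|\le\delta/2$. The next average $\tilde X^{i+1}$ is a convex combination of $\tilde X^i$ and $\tilde P^{i+1}$, so it stays in the ball. Hence $\|\tilde P^i-P^*\|\le\delta/2$ for all $i>i_0$. This applies to the exact run as well, so $\|\tilde P^i-P^i\|\le\delta$ for all $i$.

Finally, let $e^i\to0$ and put $a=\limsup\|\tilde P^i-P^*\|<\infty$. Then $\bar e^i\to0$ and $\limsup\|\tilde X^i-P^*\|\le a$. So (15) gives $a\le a/2$, that is, $a=0$. ∎

### C. Proof of Theorem 3

If statement 2 holds, apply Theorem 2 with $\delta$ so small that $P^i-P^{i+1}\ge2\delta I$ for $i\le\mathbf N$. This gives statement 1.

If statement 2 fails, then by (11) there are $i\le\mathbf N$ and a real $x_0\ne0$ with $V^{i+1}(x_0)=V^i(x_0)$. Let $(x_k,u_k)$ be the trajectory of $K^{i+1}$ from $x_0$. The sum of (13) along it is an equality, so equality holds at each $x_k$, and $u_k=K^ix_k$. Thus $u_k$ minimizes both $S^i(x_k,\cdot)$ and $S^{i-1}(x_k,\cdot)$, and is a stationary point of their difference $Q^i(x_k,\cdot)$.

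Consider the quadratic form $D(x,u)=Q^i(x,u)-V^i(x)$. At $(x_k,u_k)$, its derivative in $u$ is zero. So is its derivative along the subspace $u=K^ix$, on which $D$ vanishes by (9). These directions span the whole space, so $(x_k,u_k)$ lies in the kernel of the symmetric matrix of $D$. Moreover, for any exponentially decaying trajectory $(z_k,a_k)$, telescoping gives
$$\sum_kD(z_k,a_k)=\sum_kr(z_k,a_k)-V^i(z_0). \tag{16}$$

Take all errors to be zero except for an arbitrarily small $e^i_H$ with $e^i_Hx_0\ne0$. Then $\tilde P^i=P^i$, the gain $\tilde K^{i+1}$ is stabilizing, and its trajectory $(\tilde x_k,\tilde u_k)$ from $x_0$ has $\tilde u_0\ne u_0$. Apply (16) to this trajectory and to the difference of the two trajectories, which starts at the zero state:
$$\begin{aligned}
x_0^T(\tilde P^{i+1}-\tilde P^i)x_0&=\sum_kD(\tilde x_k,\tilde u_k)=\sum_kD(\tilde x_k-x_k,\tilde u_k-u_k)\\
&=\sum_kr(\tilde x_k-x_k,\tilde u_k-u_k)>0.
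\end{aligned}$$
Hence statement 1 fails. ∎
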